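# A Short Proof of the Consistency of MDL Source Enumeration in Unbalanced Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensors of an array have unequal noise levels, the classical Minimum Description Length (MDL) estimator counts too many sources. Fishler and Poor showed that an MDL estimator that also fits the noise levels is consistent, for both Gaussian and non-Gaussian measurements. Their proof relies on two limit laws for likelihood ratios and on a separate theorem about the probability of a miss.

In this paper both consistency results are obtained from one short argument. Its tools are Markov's inequality, the bounds $1-1/t\le\log t\le t-1$, and the Bolzano–Weierstrass theorem. The argument also bounds the probability of error and determines exactly where the estimator is consistent. With a small addition it covers the least squares version of the estimator, and impulsive signals that have only a finite variance.

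## I. Introduction

### A. Motivation

Most array processing methods need to know how many sources are present. Wax and Kailath [1] proposed estimating this number with the MDL criterion, and Zhao, Krishnaiah and Bai [2] proved strong consistency in spatially white noise. For unequal noise levels, Fishler and Poor [3] studied the Robust MDL (RMDL) estimator. Their main theorem states that it is consistent at every identifiable point, for Gaussian measurements [3, Lemma 2] and, under a moment condition, for non-Gaussian ones [3, Lemma 3].

The proof in [3] imports three results. Overestimation is excluded by the chi-square limit of the likelihood ratio in the Gaussian case, and by Kent's theorem [4] otherwise. Underestimation is excluded by a general theorem from [5].

In statistics the same problem is known as choosing the number of factors, and the related work falls into two groups. The first uses likelihood asymptotics. Haughton [6] treats submodels of an exponential family with data drawn from that family, which here means Gaussian data. Singular models are treated in [7], [8], and Huang [9] treats non-Gaussian data under smoothness conditions and moments of order above four.

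The second group uses empirical process methods, and it contains the closest recent result, due to Nguyen and Hirose [10]. They work directly with covariance matrices, as we do, and prove strong consistency under fourth moments. They also allow a misspecified covariance structure, which we do not consider. Their proof treats underfitting and overfitting separately, using localization and a quadratic margin for the population likelihood. It requires bounded loadings and noise levels confined to a fixed compact interval, whereas the RMDL search is unbounded.

The proof given here needs no limit theorem, no expansion of the likelihood, no uniform convergence and no bound on the parameters. The selected model is compared once with the true correlation matrix, and the resulting inequality excludes both kinds of error.

The ingredients are familiar. Comparing a minimizer with the truth is the "basic inequality" of M-estimation [11], and bounding a fit by the unrestricted fit is standard and is used in [3]. Our contribution is to show that these two steps and one variance computation suffice for the whole theorem.

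### B. Problem Formulation

An array of $p$ sensors receives $q<p$ sources. The snapshots

$$x_t=As_t+n_t,\qquad t=1,\dots,N,$$

are independent and identically distributed (i.i.d.) complex vectors with correlation matrix

$$R=E\{x_tx_t^H\}=AR_sA^H+\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0. \tag{1}$$

Here $A$ is an unknown $p\times q$ matrix of full rank, $R_s\succ0$, and the noise levels $\sigma_i^2$ are unknown. Gaussianity is not assumed. We take $N\ge2$ and write $\hat R=\frac1N\sum_t x_tx_t^H$.

Let $\mathcal D$ be the set of noise matrices over which the estimator searches. It may be either of the following sets of real diagonal matrices:

$$\mathcal D_+=\{D: D\succeq0\},\qquad \mathcal D_{\rm tr}=\{D:\operatorname{Tr}D\ge0\}.$$

The first is the physical constraint. The second corresponds to the maximization as written in [3], where $D=\sigma^2I+\operatorname{diag}(w)$ and $w$ is any vector whose entries sum to zero. Everything below holds for both. The model with at most $k$ sources is

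$$\mathcal M_k=\{L+D:\ L\succeq0,\ \operatorname{rank}L\le k,\ D\in\mathcal D\}.$$

### C. Information Theoretic Criteria and the RMDL Estimator

Up to a constant, the negative Gaussian log-likelihood of a matrix $S\succ0$ is $N\ell(S)$, where

$$\ell(S)=\log\det S+\operatorname{Tr}(S^{-1}\hat R).$$

We set $\ell(S)=\infty$ if $S$ is not positive definite. The RMDL estimator is

$$\hat q=\arg\min_{0\le k\le p-1}\Big\{N\inf_{S\in\mathcal M_k}\ell(S)+c_k\log N\Big\},\qquad c_k=\tfrac12\big(k(2p-k)+p\big). \tag{2}$$

Ties, and samples with singular $\hat R$, may be resolved arbitrarily.

In [3] the rank is exactly $k$ and the noise constraint is strict. Such matrices are dense in $\mathcal M_k$, and $\ell$ is continuous on the positive definite matrices, so the infimum is unchanged. Hence (2) is the estimator of [3] whenever its maximum likelihood estimates exist. (The displayed formula in [3] omits the factor $N$ on the trace, which its definition through the likelihood requires.)

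It is convenient to measure fit by Stein's loss [12]. For $X,S\succ0$, let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $S^{-1}X$, and put

$$\Delta(X,S)=\sum_{i=1}^p\phi(\mu_i),\qquad \phi(t)=t-1-\log t.$$

Again $\Delta(X,S)=\infty$ if $S$ is not positive definite. Since $1-1/t\le\log t\le t-1$,

$$0\le\phi(t)\le (t-1)^2/t. \tag{3}$$

For $\hat R\succ0$ we have $\ell(S)=\Delta(\hat R,S)+\log\det\hat R+p$. Therefore

$$\hat q=\arg\min_k\{Nd_k+c_k\log N\},\qquad d_k=\inf_{S\in\mathcal M_k}\Delta(\hat R,S)\ge0. \tag{4}$$

### D. Organization of the Paper

Section II defines identifiability and states the consistency theorem. Section III extends the theorem, Section IV gives examples, and Section V concludes. The complete proof of the theorem consists of Appendices A and B.

## II. Identifiability and Consistency of the RMDL Estimator

### A. Identifiability

Different numbers of sources can produce the same correlation matrix. The convention of [3] is to keep the explanation with the fewest sources. Accordingly, let

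$$q^*=\min\{k:R\in\mathcal M_k\}\le q,$$

and call the true point *identifiable* if $q^*=q$. An explanation whose noise matrix lies on the boundary of $\mathcal D$ counts in this definition. Section IV shows that the theorem would be false otherwise.

The following lemma says that a matrix requiring $q^*$ sources cannot be approximated arbitrarily well with fewer.

**Lemma 1.** *Each set $\mathcal M_k$ is closed.*

*Proof of Lemma 1:* See Appendix A.

### B. Consistency of the RMDL Estimator

The next lemma is the main result.

**Lemma 2.** *Assume that $E\|x_1\|^4<\infty$, and let $\kappa=E\{(x_1^HR^{-1}x_1)^2\}-p$. Then, for all sufficiently large $N$,*

$$P(\hat q\ne q^*)\le\frac{2\kappa}{\log N}.$$

*In particular, the RMDL estimator is consistent at every identifiable point, and at no other point.*

*Proof of Lemma 2:* See Appendix B.

Lemma 2 contains both consistency statements of [3]. Gaussian measurements have finite fourth moments, with $\kappa=p^2$ in the circular case. This gives [3, Lemma 2].

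The hypotheses of [3, Lemma 3] include square integrability of the Gaussian score under the actual distribution. The component of the score along $\sigma^2$ is $x_1^HR^{-2}x_1-\operatorname{Tr}R^{-1}$, and $x_1^HR^{-2}x_1\ge\|x_1\|^2/\lambda_{\max}(R)^2$. Those hypotheses therefore imply $E\|x_1\|^4<\infty$, which gives [3, Lemma 3].

Strong consistency follows by adding the law of the iterated logarithm, as in [2]. That law implies that partial sums of i.i.d. zero-mean variables of finite variance are $O(\sqrt{N\log\log N})$ almost surely [13]. Applied to the entries of $x_tx_t^H-R$, it shows that almost surely the event $G_N$ of Appendix B occurs for all large $N$. Hence $\hat q\to q^*$ almost surely.

## III. A Practical Version of the Estimator

To reduce computation, Fishler and Poor replace the likelihood fit by a least squares (LS) fit. Let $\tilde S_k$ be a point of $\mathcal M_k$ nearest to $\hat R$ in the Frobenius norm; one exists by Lemma 1. The LS estimator minimizes $N\ell(\tilde S_k)+c_k\log N$ over $k$.

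The argument of Appendix B covers this estimator too. It also dispenses with fourth moments when the sensor noises are independent. For this we borrow the idea of Anderson and Amemiya [14], [15] of centering at the empirical signal and noise powers instead of their expectations.

**Lemma 3.** *Let the true point be identifiable, and assume one of the following:*

1. *$E\|x_1\|^4<\infty$.*
2. *The pairs $(s_t,n_t)$ are i.i.d. with zero mean and finite variance, and the vector $s_t$ and the $p$ entries of $n_t$ are mutually independent.*

*Then the RMDL estimator and the LS estimator are both consistent.*

*Proof of Lemma 3:* See Appendix C.

This lemma concerns the global LS fit. We make no claim about other stationary points at which the iterative algorithm of [3] may stop.

## IV. Examples

We first give a sufficient condition for identifiability, using a classical argument from factor analysis [16]. Suppose that two disjoint sets $U,V$ of $q$ sensors give nonsingular submatrices $A_U,A_V$ of $A$. The block $R_{U,V}=A_UR_sA_V^H$ is then nonsingular and contains no diagonal entry of $R$. Every representation $R=L+D$ thus has $\operatorname{rank}L\ge q$, so $q^*=q$. By the Vandermonde determinant, this applies to a uniform linear array with $p\ge2q$ and distinct spatial frequencies, such as the ten-sensor, three-source array simulated in [3].

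We next show why identifiability must be defined as in Section II. For $\tau\ge0$ and $a=[3,1,1]^T$, let

$$R_\tau=\begin{bmatrix}7+\tau&3&3\\3&2+\tau&1\\3&1&2+\tau\end{bmatrix}=aa^T+\operatorname{diag}(\tau-2,\ \tau+1,\ \tau+1). \tag{5}$$

Its eigenvalues are $\tau+1$ and $\tau+5\pm\sqrt{22}$. Hence it arises from $q=2$ sources in white noise of level $\tau+5-\sqrt{22}>0$.

A rank-one matrix satisfies $L_{ii}L_{kj}=L_{ij}L_{ki}$, so here its off-diagonal entries determine its diagonal. Thus (5) is the only candidate for a one-source explanation.

Take $\tau=2$ if $\mathcal D=\mathcal D_+$, and $\tau=0$ if $\mathcal D=\mathcal D_{\rm tr}$. The noise matrix in (5) then lies on the boundary of $\mathcal D$. If boundary explanations were ignored, the two-source point would be called identifiable. Yet Lemma 2 shows that $\hat q\to1$ in probability for Gaussian data. No proof of consistency can include such points.

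Finally, take $\tau=3$. All noise levels in (5) are positive, so the two-source point is unidentifiable under any of these conventions. Its signal subspace is the orthogonal complement of $[(2-\sqrt{22})/3,\,1,\,1]^T$, so the projector onto it has no zero off-diagonal entry. According to [3, Lemma 1], some row of this projector should be a multiple of a coordinate vector. That characterization therefore misses some unidentifiable points, which is why we use the definition of identifiability in [3] rather than that lemma.

## V. Summary and Concluding Remarks

The consistency of the RMDL estimator has been reduced to one event and one inequality. With high probability the true correlation matrix fits the data within $\log N$ of the best possible log-likelihood. An extra source costs at least $\frac32\log N$ and so cannot be selected. The selected model must also fit almost perfectly, which a model with too few sources cannot do.

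The bound in Lemma 2 uses only fourth moments and is not meant to be sharp. The sample size from which it holds depends on $R$, and is not made explicit. Whether the iterative algorithm of [3] always reaches a fit good enough for the argument of Appendix B is not settled here.

## Appendix A: Proof of Lemma 1

Let $S_m=L_m+D_m\in\mathcal M_k$ converge to $S$. Since $L_m\succeq0$ and $\operatorname{Tr}L_m\le\operatorname{Tr}S_m$, the matrices $L_m$ are bounded. Along a subsequence they converge to some $L\succeq0$, and $\operatorname{rank}L\le k$ because minors are continuous. Then $D_m\to S-L$, which lies in the closed set $\mathcal D$. Hence $S\in\mathcal M_k$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: The true matrix fits well.* Put $y_t=R^{-1/2}x_t$ and $W=R^{-1/2}\hat RR^{-1/2}$. The matrix $W-I$ is the average of the i.i.d. zero-mean matrices $y_ty_t^H-I$, so

$$E\|W-I\|_F^2=\frac{E\|y_1\|^4-2p+p}{N}=\frac\kappa N.$$

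By Markov's inequality, the event

$$G_N=\Big\{\|W-I\|_F^2\le\frac{\log N}{2N}\Big\}$$

fails with probability at most $2\kappa/\log N$.

The eigenvalues $\mu_i$ of $W$ are those of $R^{-1}\hat R$. On $G_N$ they satisfy $\sum_i(\mu_i-1)^2\le\frac{\log N}{2N}<\frac14$. Each therefore exceeds $\frac12$, and $\hat R\succ0$. Since $R\in\mathcal M_{q^*}$, (3) gives

$$Nd_{q^*}\le N\Delta(\hat R,R)\le2N\sum_i(\mu_i-1)^2\le\log N. \tag{6}$$

*Step 2: For large $N$, $\hat q=q^*$ everywhere on $G_N$.* Comparing $\hat q$ with $q^*$ in (4), and using (6),

$$Nd_{\hat q}+c_{\hat q}\log N\le(c_{q^*}+1)\log N. \tag{7}$$

Both terms on the left are nonnegative, so each is at most the right side.

The bound on the second term gives $\hat q\le q^*$, because $c_{k+1}-c_k=p-k-\frac12>1$ for $k\le p-2$.

Suppose that for infinitely many $N$ some sample in $G_N$ has $\hat q<q^*$, and fix one such sample for each of these $N$. Along this sequence $\hat R\to R$, by the definition of $G_N$. The bound on the first term of (7) gives $d_{\hat q}\to0$. Hence there are matrices $S_N\in\mathcal M_{\hat q}\subseteq\mathcal M_{q^*-1}$ with $\Delta(\hat R,S_N)\to0$.

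The function $\phi$ decreases strictly to $\phi(1)=0$ and then increases strictly. So all eigenvalues of the Hermitian matrix $B_N=\hat R^{1/2}S_N^{-1}\hat R^{1/2}$ tend to one, that is, $B_N\to I$. Therefore

$$S_N=\hat R^{1/2}B_N^{-1}\hat R^{1/2}\to R.$$

By Lemma 1, $R\in\mathcal M_{q^*-1}$, which contradicts the definition of $q^*$. ∎

## Appendix C: Proof of Lemma 3

Here $q^*=q$. Step 2 of Appendix B applies unchanged to any rule that minimizes $Nd_k+c_k\log N$ with numbers $d_k\ge\inf_{S\in\mathcal M_k}\Delta(\hat R,S)$. This includes the LS rule, for which $d_k=\Delta(\hat R,\tilde S_k)$. The only properties of $G_N$ used in that step are

$$\hat R\succ0,\qquad \|\hat R-R\|_F\le\eta_N,\qquad Nd_q\le\log N, \tag{8}$$

where $\eta_N\to0$ is deterministic.

By the weak law of large numbers, $\hat R\to R$ in probability. So the first two conditions in (8) hold with probability tending to one, for a suitable $\eta_N$. Both estimators have $d_q\le\Delta(\hat R,\tilde S_q)$, and it remains to bound this quantity.

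We first find $T\in\mathcal M_q$ with $E\|\hat R-T\|_F^2=O(1/N)$. Under condition 1, take $T=R$. Under condition 2, let $\operatorname{dg}$ denote the diagonal part of a matrix, and take

$$T=\frac1N\sum_t\big(As_ts_t^HA^H+\operatorname{dg}(n_tn_t^H)\big)\in\mathcal M_q.$$

Then $\hat R-T$ is the average of the i.i.d. matrices

$$As_tn_t^H+n_ts_t^HA^H+n_tn_t^H-\operatorname{dg}(n_tn_t^H).$$

Each entry is a linear combination of products of two independent, zero-mean, square-integrable variables. It therefore has zero mean and finite variance, which gives the required bound.

By the definition of the LS fit, $\|\hat R-\tilde S_q\|_F\le\|\hat R-T\|_F$. Hence $\tilde S_q\to R$ in probability. With probability tending to one, the smallest eigenvalues of $\hat R$ and $\tilde S_q$ thus both exceed $\lambda=\lambda_{\min}(R)/2$.

For any $X,S\succ0$, (3) gives

$$\Delta(X,S)\le\operatorname{Tr}(S^{-1}X+X^{-1}S-2I)=\|S^{-1/2}(X-S)X^{-1/2}\|_F^2.$$

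Consequently, with probability tending to one,

$$Nd_q\le N\Delta(\hat R,\tilde S_q)\le\lambda^{-2}N\|\hat R-T\|_F^2.$$

The right side has bounded expectation. By Markov's inequality it is at most $\log N$ with probability tending to one, which establishes the last condition in (8). ∎
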